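# From Full Consistency to Robust Extensions by Inspecting Missing Bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partially defined Boolean function with missing bits is fully consistent with a class if each of its completions has an extension in the class. It may still have no robust extension, that is, no single extension serving all completions. We bound the distance between the two notions independently of the number of examples.

If the data are fully consistent with a class of Leray number $\lambda$, then every completion has an extension in the class that is robust on all but $\lambda$ examples. Moreover, a robust extension exists once the missing bits of at most $\lambda^2$ adaptively chosen examples have been inspected. The proof rests on a topological colorful Helly theorem in which a whole transversal is prescribed. For threshold functions of $n$ variables this gives a polynomial time procedure with at most $(n+1)^2$ inspections, while every deterministic procedure needs $\Omega(n^{3/2}/\log^3 n)$ in the worst case.

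For data fully consistent with a class of VC dimension $d$, we show that $O(d)$ inspections suffice if the extension may be a majority vote of $O(n)$ members of the class. Finally, if every completion is fitted by a circuit with $s\ge n$ gates, then one circuit with $O(ns\log s)$ gates fits them all.

## 1 Introduction and definitions

Let $\mathbb B=\{0,1\}$ and $\mathbb M=\{0,1,*\}$. A *partially defined Boolean function with missing bits* (a *pBmb*) is a pair $(\tilde T,\tilde F)$ of subsets of $\mathbb M^n$. We call their members the true and the false *examples*. A *completion* of an example replaces each $*$ by 0 or 1. A completion of the pBmb chooses a completion of every example.

For a true example $a$, let $V(a)$ be the set of *labeled points* $(x,1)$ in which $x$ is a completion of $a$. For a false example we use the label 0. A Boolean function $f$ *fits* $(x,y)$ if $f(x)=y$, and it is *robust on* $a$ if it fits every point of $V(a)$.

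A *class* $\mathcal C$ is a nonempty set of functions $\mathbb B^n\to\mathbb B$. A pBmb is *fully consistent* with $\mathcal C$ if each of its completions is fitted by some member of $\mathcal C$. A *robust extension* is a function that is robust on every example. The problems of recognizing full consistency and of finding a robust extension in $\mathcal C$ are denoted by FC($\mathcal C$) and RE($\mathcal C$).

Boros, Ibaraki and Makino [4] proved that the two problems are equivalent for many classes, including all transitive classes and all DNF-classes. They also found classes for which the equivalence fails. One is the class $\mathcal C_{TH}$ of threshold functions, for which RE is polynomially solvable [3] but FC is co-NP-complete [4].

We ask how badly the equivalence can fail. Suppose that the missing bits of an example can be obtained at some cost. Full consistency says that an extension will be found if we pay for all examples, and robustness says that we need pay for none. We show that the necessary payment is bounded by parameters of the class, however many examples there are. Our results, all for fully consistent data, are as follows.

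- For a class of Leray number $\lambda$ (defined in Section 3), every completion is fitted by a member of the class that is robust on all but $\lambda$ examples. A procedure that only solves instances of RE($\mathcal C$) reaches a robust extension after inspecting at most $\lambda^2$ examples. For threshold functions $\lambda\le n+1$ (Section 4).
- For a class of VC dimension $d$, inspecting $O(d)$ examples in two rounds yields a robust extension that is a majority vote of $O(n)$ members. The same argument shows that FC and RE are equivalent for circuits of size $s\ge n$ up to a factor $O(n\log s)$ in size, with no inspection at all (Section 5).
- For threshold functions, deterministic procedures need $\Omega(n^{3/2}/\log^3n)$ inspections in the worst case. They need $\Omega(n/\log n)$ rounds if the number of inspections is to be polynomial (Section 6).

The closest earlier result is the colorful Helly theorem of Lovász (see [2]), in the topological form of Kalai and Meshulam [9]; see also [6, 11]. In our language it supplies a function that is robust on all but $\lambda$ examples. That function may, however, misclassify the actual values of the exceptional examples. Theorem 1 removes this defect, and to our knowledge it is new even for convex sets. Majority votes are also used in adversarially robust learning [8, 13], where the learner competes with the best robust member of the class. Here the class need not contain a robust member.

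## 2 Inspections of pBmbs

Suppose that a pBmb has a hidden *actual* completion. To *inspect* an example is to replace it by its actual value. Examples keep their identities, even if two of them become equal. A *round* is a set of inspections chosen before any of their outcomes is known.

| Problem IE($\mathcal C$) | |
|---|---|
| Input: | A pBmb that is fully consistent with $\mathcal C$, with a hidden completion. |
| Task: | Inspect examples until the resulting pBmb has a robust extension in $\mathcal C$, and output one. |

The assumption on the input cannot be weakened: the task can be carried out for every hidden completion if and only if the pBmb is fully consistent with $\mathcal C$. Note also that inspections preserve full consistency.

The problem differs from the most robust extension problem of [3], in which the solver chooses the values of the bits that it fixes. Here the solver only chooses where to look.

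## 3 Classes of Boolean functions and their complexes

Let $K$ be a simplicial complex on a finite set $V$. All homology is reduced and taken over $GF(2)$. The complex is *$d$-Leray* if $\tilde H_i(K')=0$ for every induced subcomplex $K'$ and every $i\ge d$. The *link* of a face $X$ is $\operatorname{lk}X=\{Y\subseteq V\setminus X \mid X\cup Y\in K\}$. We use three standard facts.

**(F1)** If $K$ is $d$-Leray, then $\tilde H_i(\operatorname{lk}X)=0$ for all $X\in K$ and all $i\ge d$ (see [10]).

**(F2)** The nerve of a finite family of convex sets in $\mathbb R^d$, whose faces are the subfamilies with a common point, is $d$-Leray (see [18]).

**(F3)** A minimal nonface of a $d$-Leray complex has at most $d+1$ elements, because it induces the boundary of a simplex.

For a class $\mathcal C$, let $K(\mathcal C)$ consist of the sets of labeled points that are fitted by some member of $\mathcal C$. Its faces are thus the partially defined Boolean functions having an extension in $\mathcal C$. The *Leray number* $\lambda(\mathcal C)$ is the least $d\geq 0$ for which $K(\mathcal C)$ is $d$-Leray.

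A *threshold function* is true exactly when $\sum_jw_jx_j\ge w_0$. The weight vectors that fit a given labeled point form a convex subset of $\mathbb R^{n+1}$, so (F2) gives
$$\lambda(\mathcal C_{TH})\le n+1. \tag{1}$$
In the same way, polynomial threshold functions of degree $k$ have Leray number at most $\sum_{i\le k}\binom ni$.

The *VC dimension* of $\mathcal C$ is the largest size of a subset of $\mathbb B^n$ on which $\mathcal C$ realizes every labeling. We use the theorem of Vapnik and Chervonenkis [17] in the following form.

**(F4)** There is an absolute integer constant $c_0$ with the following property. Let $\mathcal C$ have VC dimension at most $d$, where $d\ge1$, and draw $c_0d$ labeled points independently from any distribution. With probability at least $3/4$, the error probability of every $f\in\mathcal C$ is within $1/20$ of its error rate on the sample.

## 4 Near equivalence of FC($\mathcal C$) and RE($\mathcal C$)

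We first replace a $d$-Leray complex by a chain complex of length $d$. The construction is essentially the minimal free resolution of the Alexander dual ideal, which Fløystad [6] connected with colorful Helly theorems. We include a direct proof. A chain complex with an augmentation is called *acyclic* if the sequence $\cdots\to A_1\to A_0\to GF(2)\to0$ is exact.

**Lemma 1** *Let $K$ be $d$-Leray. There is an augmented chain complex $A=(A_d\to\cdots\to A_0)$ over $GF(2)$, with a finite basis and a label $L(e)\in K$ for each basis element $e$, such that:*

*(i) if $e'$ occurs in $\partial e$, then $L(e')\supseteq L(e)$;*

*(ii) for every $X\in K$, the subcomplex $A(X)$ spanned by the elements $e$ with $L(e)\supseteq X$ is acyclic.*

**Proof.** We process the faces in order of decreasing size, and create the elements with label $X$ when $X$ is processed. Just before this step, the elements whose labels contain $X$ span the complex $A'=\sum_vA(X\cup\{v\})$, where $v$ runs over the vertices of $\operatorname{lk}X$.

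For a nonempty set $Y$ of such vertices, the corresponding summands intersect in $A(X\cup Y)$. This complex is acyclic if $Y\in\operatorname{lk}X$, and zero otherwise. The usual proof of the nerve theorem therefore gives $\tilde H_i(A')\cong\tilde H_i(\operatorname{lk}X)$. Indeed, consider the double complex $\bigoplus_{|Y|=p+1}A_q(X\cup Y)$. Taking homology in the $p$ direction leaves $A'$, since each basis element contributes a full simplex. Taking it in the $q$ direction leaves the chain complex of the link.

By (F1), $\tilde H_i(A')=0$ for $i\ge d$. For each $i=-1,\dots,d-1$, choose cycles representing a basis of $\tilde H_i(A')$. For each chosen cycle, add a basis element of degree $i+1$ and label $X$ having that cycle as its boundary. When $i=-1$, this means an element of augmentation 1. Now $A(X)$ is acyclic and (i) holds. No later step changes $A(X)$. $\square$

The next theorem is our main tool. Without the requirement $u_1,\dots,u_m\in X$, it is the partition matroid case of the theorem of Kalai and Meshulam [9].

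**Theorem 1** *Let $K$ be a $d$-Leray complex on $V$. Let $V_1,\dots,V_m$ be nonempty subsets of $V$ such that $\{v_1,\dots,v_m\}\in K$ for every choice of $v_i\in V_i$. Then for every choice of $u_i\in V_i$ there is a face $X\in K$ that contains $u_1,\dots,u_m$, and contains $V_i$ for all but at most $d$ indices $i$.*

**Proof.** Take $A$ from Lemma 1. Arrange the elements of each $V_i$ along a path $P_i$ that starts at $u_i$. For $0\le j\le m$, let $G_j$ be the cellular chain complex of $P_{j+1}\times\cdots\times P_m$. For $j=m$ this product is a point.

Each factor of a cell $\sigma$ is a vertex or an edge. Let $X(\sigma)\subseteq V$ be the set of its vertex factors. By assumption $X(\sigma)\in K$, and $X(\sigma')\supseteq X(\sigma)$ for every face $\sigma'$ of $\sigma$. For a basis element $e$ of $A$, put
$$b_j(e)=|\{i\le j \mid V_i\not\subseteq L(e)\}|.$$

We construct augmentation preserving chain maps $\varphi_j:G_j\to A$ such that every $e$ occurring in $\varphi_j(\sigma)$ satisfies
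$$L(e)\supseteq X(\sigma)\cup\{u_1,\dots,u_j\}\qquad\text{and}\qquad b_j(e)\le d-\dim\sigma. \tag{2}$$
This will prove the theorem. The image of the point under $\varphi_m$ has augmentation 1, so it contains some element $e$, and we can take $X=L(e)$.

We define $\varphi_0$ by induction on dimension. Since $A(X(\sigma))$ is acyclic, it contains a chain $\varphi_0(\sigma)$ with boundary $\varphi_0(\partial\sigma)$, or with augmentation 1 if $\sigma$ is a vertex. This chain is zero when $\dim\sigma>d$, so (2) holds.

Now let $\varphi=\varphi_{j-1}$ be given. Write the path $P_j$ as $v^0=u_j,v^1,\dots,v^t$, and let $I_k$ be the edge $v^kv^{k+1}$. Let $\pi_k$ be the linear projection of $A$ that keeps the basis elements whose labels contain $\{v^0,\dots,v^k\}$ and sends the others to zero. For a cell $\sigma$ of $G_j$, define
$$h(\sigma)=\sum_{k=0}^{t-1}\pi_k\varphi(I_k\times\sigma),\qquad \varphi_j(\sigma)=\varphi(v^0\times\sigma)+\partial h(\sigma)+h(\partial\sigma).$$
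The map $\varphi_j$ is chain homotopic to $\sigma\mapsto\varphi(v^0\times\sigma)$. Hence it is a chain map and preserves the augmentation.

Since $\varphi$ is a chain map, we have
$$\varphi(I_k\times\partial\sigma)=\partial\varphi(I_k\times\sigma)+\varphi(v^k\times\sigma)+\varphi(v^{k+1}\times\sigma).$$
By (2), all labels occurring in $\varphi(v^k\times\sigma)$ contain $v^k$. Therefore
$$\pi_k\varphi(v^{k+1}\times\sigma)=\pi_{k+1}\varphi(v^{k+1}\times\sigma)\qquad\text{and}\qquad \pi_0\varphi(v^0\times\sigma)=\varphi(v^0\times\sigma).$$
When these identities are substituted into $h(\partial\sigma)$, the vertex terms telescope, and we obtain
$$\varphi_j(\sigma)=\pi_t\varphi(v^t\times\sigma)+\sum_{k=0}^{t-1}(\partial\pi_k+\pi_k\partial)\,\varphi(I_k\times\sigma). \tag{3}$$

It remains to check (2). An element $e$ of the first term of (3) occurs in $\varphi(v^t\times\sigma)$, and its label contains all of $V_j$. Hence $b_j(e)=b_{j-1}(e)$, and (2) holds.

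Let $e$ occur in the $k$th term of the sum. By Lemma 1(i), $L(e)$ contains $v^0=u_j$, and it also contains $L(e^*)$ for some $e^*$ occurring in $\varphi(I_k\times\sigma)$. Since $X(I_k\times\sigma)=X(\sigma)$, the first part of (2) follows. Finally,
$$b_j(e)\le b_{j-1}(e^*)+1\le d-(\dim\sigma+1)+1=d-\dim\sigma. \qquad\square$$

Applying Theorem 1 to $K(\mathcal C)$ and the sets $V(a)$ gives the following statement.

**Corollary 1** *If a pBmb is fully consistent with $\mathcal C$, then each of its completions is fitted by a member of $\mathcal C$ that is robust on all but at most $\lambda(\mathcal C)$ examples.*

Thus $\lambda(\mathcal C)$ inspections always suffice for someone who knows where to look. To find the right places we use the witness set method of computing under uncertainty [5]. Call a set of examples a *conflict* if it has no robust extension in $\mathcal C$ and is minimal with this property.

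> **Procedure INSPECT.** While the current pBmb has no robust extension in $\mathcal C$, find a conflict and inspect all its examples that have not yet been inspected.

**Theorem 2** *If the input is fully consistent with $\mathcal C$, then INSPECT stops after at most $\lambda(\mathcal C)$ rounds, each consisting of at most $\lambda(\mathcal C)$ inspections.*

**Proof.** Write $\lambda=\lambda(\mathcal C)$, and consider a conflict of the current pBmb. The union of its sets $V(a)$ contains a minimal nonface of $K(\mathcal C)$, which by (F3) has at most $\lambda+1$ points. Assign each of these points to an example $a$ of the conflict such that $V(a)$ contains it. By minimality of the conflict, every example receives a point. By full consistency, some example receives two. So the conflict has at most $\lambda$ examples.

Apply Corollary 1 to the actual completion. We obtain a function $f\in\mathcal C$ that fits it and is robust outside a set $Q$ of at most $\lambda$ examples. At any time, $f$ is robust on every example except possibly the uninspected members of $Q$. Hence every conflict contains an uninspected member of $Q$, and there are at most $|Q|$ rounds. $\square$

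A conflict can be found by deleting examples one at a time and solving RE($\mathcal C$) after each deletion. Since RE($\mathcal C_{TH}$) is polynomially solvable [3], inequality (1) gives the next result.

**Corollary 2** *Problem* IE($\mathcal C_{TH}$) *can be solved in polynomial time with at most $(n+1)^2$ inspections, made in at most $n+1$ rounds.*

There is no need to solve the co-NP-complete problem FC($\mathcal C_{TH}$) beforehand. On an arbitrary input, INSPECT either succeeds within these limits or, by exceeding them, shows that the input is not fully consistent.

The proofs never use the fact that $V(a)$ comes from a subcube. Consider, for instance, finitely many unknown convex constraints in $\mathbb R^d$, each belonging to a known finite list, such that every combination is feasible. Then learning at most $d^2$ adaptively chosen constraints suffices to name a point that is certain to satisfy them all.

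### 4.1 Threshold functions with a margin

When the completions are separable with a margin, the perceptron algorithm [15] gives a bound that depends only on the normalized margin. Associate with a labeled point $(x,y)$ the vector $z=(2y-1)(x,-1)\in\mathbb R^{n+1}$. The random rounding used below is in the style of [1].

**Theorem 3** *Suppose that all vectors $z$ arising from completions of the examples have norm at most $R$. Suppose also that for every completion of the pBmb there is a unit vector $w^*$ with $w^*\cdot z\ge\gamma>0$ on all its points. Then $5R^2/\gamma^2$ inspections suffice for* IE($\mathcal C_{TH}$).

**Proof.** Start with $w=0$. While some current example has a completion with $w\cdot z\le0$, add $z$ to $w$ and inspect that example, unless it has been inspected already. On termination, $w$ defines a robust extension. After $N$ updates we have $\|w\|^2\le NR^2$.

Suppose that example $i$ has been used $k_i\ge1$ times. It contributed some vector $v_i$ the first time and its actual vector $u_i$ afterwards. Independently for each $i$, let $z_i=v_i$ with probability $1/k_i$, and let $z_i=u_i$ otherwise. Put $Z=\sum_ik_iz_i$.

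The vectors $z_i$ belong to a single completion, so $\|Z\|\ge\gamma N$ for every outcome. On the other hand $\mathbb EZ=w$, and therefore
$$\gamma^2N^2\le\mathbb E\|Z\|^2=\|w\|^2+\sum_i(k_i-1)\|u_i-v_i\|^2\le5NR^2.$$
Hence $N\le5R^2/\gamma^2$. $\square$

## 5 Extensions by majority votes

Two rounds are enough if the extension may be a majority vote of members of the class. The first result resembles Schapire's boosting by three hypotheses [16].

**Theorem 4** *If a pBmb is fully consistent with $\mathcal C$, then after two rounds of at most $\lambda(\mathcal C)$ inspections each, the majority of three members of $\mathcal C$ is a robust extension.*

**Proof.** For $i=1,2,3$, apply Corollary 1 to any completion of the current pBmb. Let $f_i$ be the resulting function, and let $E_i$ be the set of examples on which it is not robust. If $i\le2$, inspect $E_i$ before continuing.

Since $f_i$ fits all complete examples, the sets $E_1,E_2,E_3$ are pairwise disjoint. Hence at least two of the three functions are robust on each example. $\square$

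With more voters, the Leray number can be replaced by the VC dimension. We combine the minimax theorem with sampling, as in [12, 14]. The additional point is that the sample may use only one completion of each example.

**Lemma 2** *Let a pBmb be fully consistent with a class $\mathcal C$ of VC dimension at most $d$, where $d\ge1$. There are a set $E$ of at most $40c_0d$ incomplete examples and a random function $f\in\mathcal C$ with the following properties. The function $f$ always fits the complete examples. For every example $a\notin E$, it fits each point of $V(a)$ with probability at least $9/10$.*

**Proof.** Put $t=c_0d$ and $k=40t$. Let $\mathcal C'$ consist of the members of $\mathcal C$ that fit the complete examples. It is nonempty, so we may assume that there are more than $k$ incomplete examples.

Consider the following zero-sum game. One player chooses $f\in\mathcal C'$. The other chooses $k$ distinct incomplete examples and one completion of each, and receives the fraction of these $k$ points that $f$ does not fit.

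Fix a mixed strategy of the second player. Playing it and then selecting one of the $k$ points uniformly defines a distribution $\mu$ on pairs consisting of an example and a completion of it. Each example has probability at most $1/k$ under $\mu$.

Draw $t$ pairs independently from $\mu$. The expected number of draws that repeat an earlier example is at most $t^2/(2k)=t/80$. So with probability at least $3/4$ there are at most $t/20$ repeats. Fix a sample for which both this and the conclusion of (F4) hold. By full consistency, some $f\in\mathcal C'$ fits the first draw of every example. Its error rate on the sample is at most $1/20$, so its error probability under $\mu$ is at most $1/10$.

By the minimax theorem, some random $f\in\mathcal C'$ holds the expected payoff to at most $1/10$ against every choice of the second player. Consequently, fewer than $k$ examples have a completion on which $f$ errs with probability greater than $1/10$. Let $E$ be the set of these examples. $\square$

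**Theorem 5** *Let a pBmb be fully consistent with a class $\mathcal C$ of VC dimension at most $d$, where $d\ge1$.*

*(a) The majority of some $36n+1$ members of $\mathcal C$ is robust on all but $O(d)$ examples.*

*(b) After two rounds of $O(d)$ inspections each, the majority of some $36n+1$ members of $\mathcal C$ is a robust extension.*

**Proof.** Suppose that a random $f\in\mathcal C$ errs with probability at most $2/5$ on each point of a set $W$ of labeled points. Then $|W|\le2^n$. By Hoeffding's inequality, the majority of $N=36n+1$ independent copies of $f$ errs on a given point of $W$ with probability at most $e^{-N/50}<2^{-n}$. Hence some such majority fits all of $W$. Together with Lemma 2, this proves (a).

For (b), apply Lemma 2 three times, inspecting the exceptional set after the first and the second application. The three exceptional sets are pairwise disjoint, since each consists of examples that are still incomplete. Choose one of the three random functions uniformly. On every completion of every example of the final pBmb, it errs with probability at most $(1+\frac1{10}+\frac1{10})/3=\frac25$. $\square$

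A class that can simulate votes and store a few examples needs no inspections at all.

**Corollary 3** *Suppose that every completion of a pBmb is fitted by a circuit with at most $s$ gates of fan-in two, where $s\ge n\ge2$. Then the pBmb has a robust extension computed by a circuit with $O(ns\log s)$ gates.*

**Proof.** There are $2^{O(s\log s)}$ such circuits, so their VC dimension is $O(s\log s)$. Theorem 5(a) gives a circuit $g$ with $O(ns)$ gates that is robust outside a set $E$ of $O(s\log s)$ examples.

Let $t_a$ be the term whose true points are the completions of $a$. By full consistency, no true example shares a completion with a false one. Hence
$$\Big(g\vee\bigvee_{a\in E\cap\tilde T}t_a\Big)\wedge\bigwedge_{b\in E\cap\tilde F}\overline{t_b}$$
is a robust extension of the required size. $\square$

The number of examples in Theorem 5 is optimal up to a constant factor. Take distinct vectors $c_1,\dots,c_d\in\mathbb B^{n-1}$, and let $\tilde T=\{(c_i,*)\mid 1\le i\le d\}$ and $\tilde F=\emptyset$. Let $\mathcal C$ consist of the functions that are true at exactly one completion of each example and false elsewhere. The pBmb is fully consistent with $\mathcal C$, and the VC dimension is $d$. Yet no majority of an odd number of members is robust on any uninspected example. This class also has Leray number $d$, since $K(\mathcal C)$ is the join of a simplex with $d$ copies of a pair of disjoint edges. So Corollary 1 is tight.

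Nor can the votes be omitted from Theorem 5. Let $n=2k$, and for each $c\in\mathbb B^k$ let $f_c(x,y)=1$ exactly when $x=c$. These functions form a class of VC dimension 1. The $2^k-1$ false examples $(*,\dots,*,y)$ with $y\ne0$ are fully consistent with it, but all must be inspected before some $f_c$ becomes a robust extension.

## 6 Lower bounds for IE($\mathcal C_{TH}$)

It is convenient to describe our instances by strict homogeneous inequalities. A *fixed* inequality has the form $\ell(w)>0$, where $\ell$ is a linear form with integer coefficients. An *uncertain* inequality has the form $\ell(w)+\alpha w_j>0$, where $\alpha$ is an unknown bit belonging to that inequality alone.

**Lemma 3** *Consider a system of such inequalities in $D$ variables, with coefficients of absolute value at most $N\ge2$. There is a pBmb with $n=O(D\log N)$ that has one example with a single missing bit for each uncertain inequality, and no other incomplete examples, such that the following holds. After any of the unknown bits have been assigned, the pBmb has a robust threshold extension if and only if the system is feasible with both versions of every unassigned inequality imposed.*

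**Proof.** We first reduce all coefficients to 0 and 1. For each variable $w_j$ and each $c=\pm1,\pm2,\pm4,\dots$ with $|c|\le N$, introduce variables $p_c,p_c',s_c,s_c'$; we suppress the index $j$. Impose
$$p_{-1}+w_j<0,\qquad p_1+s_{-1}<0,\qquad p_{-2c}+s_c+s_c'<0,$$
$$s_{-1}+w_j>0,\qquad s_1+p_{-1}>0,\qquad s_{-2c}+p_c+p_c'>0,$$
together with the same inequalities with the first variable primed. By induction on $|c|$ these force $p_c,p'_c<cw_j<s_c,s'_c$. They can be satisfied with all four variables arbitrarily close to $cw_j$.

Expand the coefficients of each form $\ell$ in binary, and replace each resulting summand $cw_j$ by $p_c$. Leave the summands $\alpha w_j$ as they are. Each new inequality implies the old one, and it follows from the old one when the approximations are close enough.

Now regard the variables as weights of Boolean attributes, and add two attributes with weights $y^+$ and $y^-$. Make the unit vector of $y^+$ a true example and that of $y^-$ a false example. This forces $y^-<w_0\le y^+$, where $w_0$ is the threshold.

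Turn the coefficient vector of each inequality "$>0$" into a true example by setting attribute $y^-$ to 1, and write $*$ for an unknown coefficient $\alpha$. Turn that of each inequality "$<0$" into a false example by setting attribute $y^+$ to 1. Weights that fit these examples satisfy the inequalities. Conversely, a solution of the inequalities fits the examples if we take $w_0=y^+=0$ and $y^-$ negative and close to zero. $\square$

### 6.1 The construction

Let $\mathbb T$ be a family of terms in $k$ Boolean variables, no two of which can be satisfied simultaneously. Suppose that each term has at most $\omega$ literals, and that the terms have distinct names $\operatorname{name}(t)\in\mathbb B^g$, where $\omega,g\ge1$. We write $(i,\alpha)\in t$ if $t$ requires variable $i$ to have the value $\alpha$.

We shall force the solver to identify a term of $\mathbb T$ in each of $r$ successive copies. The saving in dimension comes from the fact that each copy uses up only $\omega$ pairs of working variables and passes the rest on to the next copy.

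A *node* of level $l$, for $1\le l\le r$, is a sequence $\nu=(t_1,\dots,t_{l-1})$ of terms. The empty sequence is the root. Each node has its own $k$ unknown bits.

Take a pool of $k+r\omega$ pairs of real variables $(x_j,q_j)$. Working down from the root, give each node $\nu=(t_1,\dots,t_{l-1})$ an injection $j_\nu$ from $\{1,\dots,k\}$ into the pool. We require that, for every $l'<l$, it avoid the pairs that the node $(t_1,\dots,t_{l'-1})$ assigned to the variables of $t_{l'}$. At most $r\omega$ pairs are excluded, so this is possible.

The other real variables are $\beta_l$ and $\tau_{l,p,c}$, for $l\le r$, $p\le g$ and $c\in\mathbb B$, and $\eta_1,\dots,\eta_{r+1}$. For a node $\nu=(t_1,\dots,t_{l-1})$, define the linear forms
$$\Delta_l(t)=\sum_{p=1}^g\tau_{l,p,1-\operatorname{name}(t)_p},\qquad \Phi_\nu=\sum_{l'<l}\Delta_{l'}(t_{l'}),\qquad z_\nu(i,\alpha)=x_{j_\nu(i)}+\alpha q_{j_\nu(i)}-\beta_l.$$
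Informally, the variables $\tau$ record a path from the root, and $\Phi_\nu$ measures how far $\nu$ is from that path.

Put $H=g+2\omega$, $M=H+2$ and $N=(\omega+1)(M+1)+1$.For each node $\nu$ of level $l$ and each $i\le k$, we impose the uncertain inequality
$$z_\nu(i,\alpha)+M\Phi_\nu+\eta_l>0, \tag{4}$$
where $\alpha$ is the $i$th unknown bit of $\nu$. For each such node and each $t\in\mathbb T$, we impose the fixed inequality
$$\Delta_l(t)+\sum_{(i,\alpha)\in t}z_\nu(i,\alpha)<M\Phi_\nu+\eta_l. \tag{5}$$
Finally, for all $l\le r$, $p\le g$ and $c\in\mathbb B$, we impose
$$\tau_{l,p,c}>0,\qquad \tau_{l,p,0}+\tau_{l,p,1}>2\eta_{l+1},\qquad \eta_1>0,\qquad \eta_{l+1}>N\eta_l. \tag{6}$$
Lemma 3 turns this system into a pBmb, denoted by $\Pi(\mathbb T,r)$, with
$$n=O\big((k+r(\omega+g))\log(\omega+g)\big). \tag{7}$$

**Lemma 4** *The pBmb $\Pi(\mathbb T,r)$ is fully consistent with $\mathcal C_{TH}$.*

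**Proof.** Fix all the unknown bits. Let $\nu_1$ be the root. If $l<r$ and the bits of $\nu_l$ satisfy a term, which is then unique, append that term to $\nu_l$ to obtain $\nu_{l+1}$. Let $\nu_s$ be the last node so obtained.

For $l\le s$, we *pin* at level $l$ the pairs that $\nu_l$ assigns to the variables of its satisfied term. If $\nu_s$ has no satisfied term, we pin all its $k$ pairs. No pair is pinned twice. Every term not satisfied at $\nu_l$ has a false literal whose pair is pinned at level $l$, because any two terms conflict.

Put $\sigma_l=H^{-l}$ and $b_l=\sigma_1+\dots+\sigma_{l-1}$, and assign the variables as follows.

- Set $\beta_l=b_{\min(l,s+1)}$.
- If pair $j$ is pinned at level $l$ and the corresponding bit of $\nu_l$ is $\alpha$, set $x_j+\alpha q_j=b_l$ and $x_j+(1-\alpha)q_j=b_l-H\sigma_l$. If pair $j$ is never pinned, set $x_j=b_{s+1}$ and $q_j=0$.
- If $l\le s$ and the term $t$ is satisfied at $\nu_l$, set $\tau_{l,p,c}=\sigma_l$ when $c=\operatorname{name}(t)_p$, and $\tau_{l,p,c}=0$ otherwise. At every other level set $\tau_{l,p,c}=\sigma_s$.
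- Choose positive numbers $\eta_l$ with $\eta_{l+1}>N\eta_l$ and $2\eta_{r+1}<\sigma_s$.

Call $x_j$ and $x_j+q_j$ the *values* of pair $j$. For $l\le s$ we have $b_{s+1}\le b_l+2\sigma_l$ and $b_{l+1}-H\sigma_{l+1}=b_l$. Hence a pair not pinned before level $l$ has both values in $[b_l-H\sigma_l,\,b_l+2\sigma_l]$. If it is not pinned at level $l$ either, then both values are at least $b_l$.

Consider first a node $\nu=\nu_l$ of the path, for which $\Phi_\nu=0$. We have $z_\nu(i,\alpha)\ge0$ for its actual bits, so (4) holds. The left side of (5) is zero for the satisfied term. For any other term it is at most $g\sigma_l+2\omega\sigma_l-H\sigma_l=0$. So (5) holds as well.

Consider next any other node $\nu$, of level $l$, and let $\nu_{l'}$ be its longest prefix on the path. Then $l'<l$, and the $l'$th term of $\nu$ is not satisfied at $\nu_{l'}$. Therefore $\Phi_\nu\ge\sigma_{l'}$. The pairs of $\nu$ are not pinned before level $l'$, and $\beta_l\in[b_{l'},\,b_{l'}+2\sigma_{l'}]$. It follows that
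$$-M\sigma_{l'}\le z_\nu(i,\alpha)\le2\sigma_{l'}\qquad\text{and}\qquad\Delta_l(t)\le g\sigma_{l'}$$
for all $i$, $\alpha$ and $t$. These bounds imply (4) and (5).

All inequalities now hold strictly, except that some variables $\tau$ are zero. Replacing these zeros by a sufficiently small positive number gives a solution. $\square$

Call a term *alive* at a node if no inspected bit of that node contradicts it. Call the node $(t_1,\dots,t_{l-1})$ *reachable* if each $t_{l'}$ is alive at $(t_1,\dots,t_{l'-1})$.

**Lemma 5** *Suppose that, after some inspections, $\Pi(\mathbb T,r)$ has a robust threshold extension. Then at most one term is alive at each reachable node.*

**Proof.** Take the solution supplied by Lemma 3. We show by induction that $\Phi_\nu<\eta_l$ at every reachable node $\nu$ of level $l$. This holds at the root, where $\Phi_\nu=0$.

Suppose that it holds at $\nu$, and let $t$ be alive there. Then (4) holds for every $(i,\alpha)\in t$. By (5) and (6),
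$$\Phi_\nu+\Delta_l(t)<\Phi_\nu+(\omega+1)(M\Phi_\nu+\eta_l)<N\eta_l<\eta_{l+1}.$$
This is the induction step. Since $\Phi_\nu\ge0$, it also shows that $\Delta_l(t)<\eta_{l+1}$.

If a second term $t'$ were alive at $\nu$, the names of $t$ and $t'$ would differ in some position $p$. This would give
$$2\eta_{l+1}>\Delta_l(t)+\Delta_l(t')\ge\tau_{l,p,0}+\tau_{l,p,1},$$
contradicting (6). $\square$

### 6.2 Numbers of rounds and of inspections

Attributes that are zero in every example can be added freely, so the constructions below apply to all sufficiently large $n$.

**Theorem 6** *There is a constant $c>0$ such that, for all large $n$, some pBmb that is fully consistent with $\mathcal C_{TH}$ and has at most one missing bit per example has the following properties.*

*(a) A threshold function that fits any one of its completions fails to be robust on at least $cn$ examples.*

*(b) For every $\rho\ge1$, a deterministic procedure that solves* IE($\mathcal C_{TH}$) *on it in $\rho$ rounds makes at least $2^{\lfloor cn/\rho\rfloor}$ inspections in the worst case.*

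**Proof.** Let $\mathbb T$ consist of the two literals of one variable, so that $k=\omega=g=1$. By (7) we may take $r=\Omega(n)$. The nodes form a binary tree with one missing bit at each node, and a completion selects a path of $r$ nodes. By Lemma 5, a robust extension exists only when every node of this path has been inspected.

A function that fits the completion becomes a robust extension when we inspect the examples on which it is not robust. There must therefore be at least $r$ such examples, which proves (a).

For (b), put $e=\lfloor(r-1)/\rho\rfloor$, and suppose that fewer than $2^e$ inspections are made. An adversary maintains a node of the selected path whose subtree contains no inspected node, starting at the root. In each round, one of the $2^e$ descendants lying $e$ levels further down still has an untouched subtree. The adversary fixes the intermediate bits so that the path leads there, and answers all other inspections arbitrarily. After $\rho$ rounds the path contains an uninspected node of level $1+\rho e\le r$, so the procedure has failed. $\square$

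Thus a polynomial number of inspections requires $\Omega(n/\log n)$ rounds, while $n+1$ rounds suffice by Corollary 2. For a majority of three threshold functions, two rounds suffice by Theorem 4.

Our last theorem shows that the bound $n+1$ of Corollary 1 cannot be attained by a deterministic procedure. We use the pointer terms and the adversary of Göös, Pitassi and Watson [7].

**Theorem 7** *Every deterministic procedure for* IE($\mathcal C_{TH}$) *makes $\Omega(n^{3/2}/\log^3n)$ inspections in the worst case, even if each example has at most one missing bit.*

**Proof.** Consider an $r\times r$ grid with $r\ge2$. Each cell holds a value in $\mathbb B$ and a pointer, which is either a cell or the null pointer $\bot$. These contents are encoded in $O(\log r)$ Boolean variables per cell.

For each sequence $c_1,\dots,c_r$ of cells in distinct columns, define a term by the following requirements, where $c_0=\bot$:

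- cell $c_i$ holds $(0,c_{i-1})$ for $1\le i<r$;
- cell $c_r$ holds $(1,c_{r-1})$;
- every other cell in the column of $c_r$ holds $(1,\bot)$.

An assignment satisfying such a term determines its sequence. Only one column has all values 1, only one cell in that column has a non-null pointer, and the pointers give the remaining cells. So no two terms can be satisfied simultaneously.

This family $\mathbb T$ has $r!\,r^r$ terms. We can therefore take $k=O(r^2\log r)$ and $\omega,g=O(r\log r)$. By (7), $\Pi(\mathbb T,r)$ has $n=O(r^2\log^2r)$.

The adversary plays separately at each node. When a bit of a cell is first inspected, it fixes the contents of the whole cell. The cell receives $(1,\bot)$ unless it is the last untouched cell of its column. The $i$th cell to be last in its column becomes $c_i$, and receives the contents listed above.

In whatever order the cells are touched, the final assignment satisfies a term, and the cell $c_r$ of that term is the last cell touched. Hence some term is always alive. While two cells are untouched, either of them may become the last, so at least two terms are alive.

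When the procedure stops, following alive terms from the root gives $r$ reachable nodes. By Lemma 5, at least $r^2-1$ bits have been inspected at each of them. The total is at least $r(r^2-1)=\Omega(n^{3/2}/\log^3n)$. $\square$

## 7 Conclusion

For fully consistent data, the distance to a robust extension is controlled by the class rather than by the number of examples. Each completion has an extension with at most $\lambda(\mathcal C)$ exceptional examples, and $\lambda(\mathcal C)^2$ inspections produce a robust extension. If majority votes are allowed, a number of inspections linear in the VC dimension suffices. The first of these bounds is tight, and the last is tight up to a constant factor.

We have not determined the exact number of inspections needed for threshold functions. For deterministic procedures it lies between $\Omega(n^{3/2}/\log^3n)$ and $(n+1)^2$. Our lower bounds use superpolynomially many examples, and we do not know whether a nearly linear number of inspections suffices when the number of examples is polynomial in $n$.
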